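# How Far Do Transfinite Examples Go in Characterizing LTL Formulas?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ten Cate, Fisman, Ohayon and Sestic showed that formulas in certain fragments of Linear Temporal Logic (LTL) are uniquely characterized by finitely many examples of ordinal length below $\omega^2$. We determine the reach of such examples. For their nine standard operators and at least four propositions, we classify all fragments that admit finite characterizations, over $\omega$-words and over countable ordinal words. Finitely presentable examples suffice in every positive case. This changes once we allow connectives defined by LTL formulas. The existence of finite characterizations becomes $\Sigma^1_1$-complete over $\omega$-words and $\Sigma^1_2$-complete over countable ordinal words. The necessary examples can be longer than every computable ordinal, and the supremum of the necessary lengths is exactly $\delta^1_2$. These lower bounds hold with one proposition and a single unary connective, defined using negation, in addition to $\land,\lor,\top,\bot$.

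## 1 Introduction

Labeled traces are a common way to explain, test and learn a temporal specification. Ideally, finitely many of them leave only one possible meaning for it. Ten Cate, Fisman, Ohayon and Sestic [1] asked when this happens for fragments of LTL. They gave a full answer for the standard operators over finite words. They also found that infinite and transfinite words characterize formulas that finite words cannot.

Their work leaves two basic questions. *Which fragments admit finite characterizations once examples may be infinite? And how long must the examples be?* All examples constructed in [1] are finitely presentable and shorter than $\omega^2$, so one might expect longer words to add nothing.

**Example 1.** Let $\theta(x)=x\land Xx$. The formulas $p,\theta(p),\theta^2(p),\dots$ form a strictly decreasing chain. To distinguish $\bot$ from all of them by finitely many examples, we need one word that satisfies them all. The $\omega$-word $\{p\}^\omega$ does, and no finite word does. We will construct other connectives $\theta$ for which the shortest such word has length $\omega^\omega$, or $\varepsilon_0$, or a non-computable ordinal.

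We answer the first question for the standard operators. We then allow any finite set of LTL-definable connectives, and find the exact complexity of the first question and the exact bound for the second. The contributions are as follows.

1. For $O\subseteq\{U,F,\hat F,X,\land,\lor,\neg,\top,\bot\}$ containing a temporal operator, and at least four propositions, we classify the fragments $\mathrm{LTL}_O$ that admit finite characterizations. There are six maximal ones over $\omega$-words and five over countable ordinal words. Until, even by itself, fails in both settings.
2. The negation-free fragment with $X$ and "infinitely often" admits finite characterizations over countable ordinal words. With two or more propositions, finitely presentable examples do not suffice for it.
3. For arbitrary finite sets of connectives, admitting finite characterizations is $\Sigma^1_1$-complete over $\omega$-words and $\Sigma^1_2$-complete over countable ordinal words. So no decidable, or even arithmetical, criterion extends the classifications.
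4. Every nonzero computable ordinal of the form $\omega^3\cdot\gamma$ is the exact example length required by some such fragment. The supremum of all required lengths is $\delta^1_2$, the least ordinal that is not the type of a $\Delta^1_2$ well-order.

The connectives used for the lower bounds in items 3 and 4 are built for the purpose, and their definitions use negation. The bounds hold for one proposition when $\land$ and $\lor$ are present, and for any number of propositions when they are absent.

**Related work.** Unique characterizations are the teaching sets of Goldman and Kearns [5]. For temporal queries over finite data they were studied by Fortin et al. [2], and in the presence of ontologies by Jung et al. [3]. We reuse the observation from [2] that one positive example can bound the depth of all competing formulas. The closest work is [1], whose results supply two of our five positive cases over ordinal words. For fragments generated by defined connectives in modal logic, see [4].

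Satisfiability of LTL over ordinals is decidable [6]. The complexity found here arises because finitely many examples must deal with infinitely many formulas. Our reductions draw on Harel's use of recurrent computations [7], on encodings of computations in data words as in [8], and on classical descriptive set theory [9]. One positive case uses Simon's subword congruence [10] and the description of subword-closed sets by products of loops [11].

## 2 Preliminaries

**Transfinite words.** A *word* over an alphabet $\Sigma$ is a map $w:\alpha\to\Sigma$, where $\alpha=|w|$ is a nonzero countable ordinal. By default $\Sigma=2^{AP}$ for a finite set $AP$ of propositions. We write $\mathcal W^{\rm all}$ for the class of all words and $\mathcal W^{=\omega}$ for those of length $\omega$.

A word is *finitely presentable* if it is built from letters by finitely many concatenations and $\omega$-powers. A *factor* occupies consecutive positions, whereas a *subword* is any subsequence. A set of positions is *cofinal* if it meets every suffix.

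**Linear Temporal Logic.** Formulas are evaluated at positions, and $w\models\varphi$ refers to position $0$.

- $X\varphi$ holds at $i$ if position $i+1$ exists and satisfies $\varphi$.
- $\varphi\,U\,\psi$ holds at $i$ if some $j\ge i$ satisfies $\psi$ and all of $[i,j)$ satisfies $\varphi$.

We put $F\varphi=\top\,U\,\varphi$, $\hat F\varphi=XF\varphi$ and $G\varphi=\neg F\neg\varphi$.

A *connective* is an LTL formula $\theta(x_1,\dots,x_k)$, applied by substitution. For a finite set $O$ of connectives, $\mathrm{LTL}_O[AP]$ consists of the formulas built from $AP$ using only $O$.

**Well-orders.** An *order family* is a computable map assigning to each binary string $\sigma$ a linear order $<_\sigma$ on a finite subset of $\mathbb N$, such that extending $\sigma$ extends the order. For $\xi\in2^\omega$, let $<_\xi$ be the union of these orders over the prefixes of $\xi$. We use the following classical facts [9]. All classes are lightface.

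**Fact 2.**

1. The existence of an infinite branch in a computable tree $T\subseteq\mathbb N^{<\omega}$ is $\Sigma^1_1$-complete.
2. (Kleene–Brouwer normal form.) From an index of a $\Pi^1_1$ set $P\subseteq2^\omega$ one can compute an order family such that $\xi\in P$ iff $<_\xi$ is a well-order. Hence it is $\Sigma^1_2$-complete whether an order family contains a well-order.
3. (Kondo–Addison basis theorem.) Every nonempty $\Pi^1_1$ subset of $2^\omega$ has a $\Delta^1_2$ member.

The ordinal $\delta^1_2$ is countable, and it is larger than the first non-computable ordinal.

## 3 Finite characterizations

Let $\mathcal W$ be a class of words. A set $E\subseteq\mathcal W$, labeled according to $\varphi$, *characterizes* $\varphi$ within a fragment over $\mathcal W$ if every formula of the fragment that agrees with $\varphi$ on $E$ agrees with it on $\mathcal W$. The fragment *admits finite characterizations* over $\mathcal W$ if each of its formulas has a finite such set.

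This property passes to less expressive fragments and to smaller sets of propositions. To establish it, it is enough to exclude all but finitely many competitors up to equivalence, since each remaining one costs one more example.

**Fact 3** (from [1]).

1. $\mathrm{LTL}_{F,\hat F,\land,\lor,\top,\bot}[AP]$ admits finite characterizations over $\mathcal W^{\rm all}$, by finitely presentable words.
2. So does $\mathrm{LTL}_{X,\land,\lor,\top,\bot}[AP]$, over both $\mathcal W^{\rm all}$ and $\mathcal W^{=\omega}$.
3. $\mathrm{LTL}_{F,\land}[\{p,q,r\}]$ does not admit finite characterizations over $\mathcal W^{=\omega}$.
4. Two LTL formulas that differ on some word differ on a finitely presentable word.

The analogue of item 4 for $\omega$-words is standard. We also use two simple tools. A sequence $(\psi_n)$ *converges* to $\varphi$ over $\mathcal W$ if, on each word of $\mathcal W$, all but finitely many $\psi_n$ agree with $\varphi$.

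**Lemma 4.** If a sequence in a fragment converges to $\varphi$ over $\mathcal W$, and none of its members is equivalent to $\varphi$ over $\mathcal W$, then $\varphi$ has no finite characterization.

*Proof.* On any finite set of words, almost all members agree with $\varphi$. ∎

**Lemma 5.** Let $\varphi$ belong to a class of formulas, and write $w\preceq w'$ if every formula of the class true in $w$ is true in $w'$. Suppose that for every word $w$ there are $w^-,w^+\in E$ such that $w^-\preceq w\preceq w^+$ and $\varphi$ has the same value on all three words. Then $E$ characterizes $\varphi$ within the class over $\mathcal W^{\rm all}$.

*Proof.* Let $\psi$ agree with $\varphi$ on $E$. If $w\models\varphi$, then $\psi$ holds in $w^-$ and hence in $w$. Otherwise $\psi$ fails in $w^+$ and hence in $w$. ∎

## 4 Results for the standard operators

In both theorems of this section, $|AP|\ge4$, and $O\subseteq\{U,F,\hat F,X,\land,\lor,\neg,\top,\bot\}$ contains a temporal operator. The proofs are in Appendix A.

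**Theorem 6.** $\mathrm{LTL}_O[AP]$ admits finite characterizations over $\mathcal W^{=\omega}$ iff $O$ is contained in one of:

1. $\{X,\land,\lor,\top,\bot\}$
2. $\{X,\hat F,\land,\top,\bot\}$
3. $\{F,\hat F,\lor,\top,\bot\}$
4. $\{X,F,\hat F,\top,\bot\}$
5. $\{X,\neg,\top,\bot\}$
6. $\{F,\neg,\top,\bot\}$

**Theorem 7.** $\mathrm{LTL}_O[AP]$ admits finite characterizations over $\mathcal W^{\rm all}$ iff $O$ is contained in one of:

1. $\{F,\hat F,\land,\lor,\top,\bot\}$
2. $\{X,\land,\lor,\top,\bot\}$
3. $\{X,F,\hat F,\land,\top,\bot\}$
4. $\{F,\hat F,\neg,\top,\bot\}$
5. $\{X,\neg\}$

The positive cases of both theorems hold for every finite $AP$, with finitely presentable examples.

Passing to $\mathcal W^{\rm all}$ provides more examples, but it also makes fewer formulas equivalent. This is why $\{X,\neg,\top,\bot\}$ appears only in the first list.

The negative result for Until shows where transfinite examples stop helping.

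**Example 8.** Consider $(e\lor p\lor q)\,U\,s$, which turns out to be expressible with $U$ alone. Some competitors bound the number of alternations of $p$ and $q$ before $s$. The positive example $(\{p\}\{q\})^\omega\{s\}$ excludes all of these.

Other competitors say, roughly, that each position is followed either by few alternations or by many. To exclude infinitely many of them, an example would need positions with arbitrarily large finite numbers of remaining alternations. Such positions would form an infinite descending sequence of ordinals.

## 5 Adding a fairness connective

Let $I(x)=G\hat Fx$. On $\omega$-words this is the usual "infinitely often". On other words of limit length it says that $x$ is cofinal, and on words with a last position it is false.

**Theorem 9.** For every finite $AP$, $\mathrm{LTL}_{X,I,\land,\lor,\top,\bot}[AP]$ admits finite characterizations over $\mathcal W^{\rm all}$, by words of length at most $\omega^2$. If $p,q\in AP$ are distinct, no finite set of finitely presentable words characterizes $I(p\land q)$ within this fragment.

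The negative examples for $I(p\land q)$ must together contain every finite pattern of $p$'s and $q$'s, which finitely presentable words cannot do. Appendix B gives the proof.

## 6 Results for arbitrary connectives

For a unary connective $\theta$, a *$\theta$-fragment* is either $\mathrm{LTL}_{\theta,\land,\lor,\top,\bot}[\{p\}]$, or $\mathrm{LTL}_{\theta,\top,\bot}[AP]$ for a fixed nonempty $AP$. The statements below hold for either choice.

**Theorem 10.** Given a finite set $O$ of connectives and a finite set $AP$, the problem whether $\mathrm{LTL}_O[AP]$ admits finite characterizations is

1. $\Sigma^1_1$-complete over $\mathcal W^{=\omega}$, and
2. $\Sigma^1_2$-complete over $\mathcal W^{\rm all}$.

Hardness holds already for $\theta$-fragments.

If $\mathrm{LTL}_O[AP]$ admits finite characterizations over $\mathcal W^{\rm all}$, its *rank* is the least ordinal $\beta$ such that examples of length at most $\beta$ suffice for all its formulas.

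**Theorem 11.**

1. Every nonzero computable ordinal of the form $\omega^3\cdot\gamma$ is the rank of a $\theta$-fragment.
2. For finite $O$ and $AP$, the rank of $\mathrm{LTL}_O[AP]$, when defined, is below $\delta^1_2$. The ranks of $\theta$-fragments are unbounded in $\delta^1_2$.

Thus longer examples keep adding power all the way up to $\delta^1_2$, and add none beyond it.

We now describe the proofs. The three lemmas below are proved in Appendix C.

Identify words over one proposition with bit words. Let $\theta(w)$ be the word of truth values of $\theta$ along $w$. Call $w$ *immortal* if $\theta^n(w)$ begins with $1$ for all $n$. As in Example 1, characterizing $\bot$ will amount to finding an immortal word.

Our connective erases the last bit of each cluster of ones, so that clusters act as countdown timers. It spares a bit when the timers to its right satisfy a given condition.

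**Definition 12.** A *timed word* over a finite alphabet $A$ is a word over $A\times\mathbb N$. Its positions are called *cells*, and each has a *label* and a *time*. Its *stage $n$* is obtained by deleting the cells of time below $n$, marking those of time $n$ with $\mathit{now}$ and those of time $n+1$ with $\mathit{next}$, and forgetting the times.

Let $\chi$ be an LTL formula over $A\cup\{\mathit{now},\mathit{next}\}$. A *solution* of $\chi$ is a timed word all of whose stages are nonempty and satisfy $\chi$. We call $\chi$ *anchored* if no proper suffix of a model of $\chi$ is a model of $\chi$.

**Lemma 13** (Timers). From an anchored $\chi$ one can compute a unary connective $\theta$ such that:

1. $\theta(x)$ implies $x$, $\theta(\top)\equiv\bot$, and $\theta(1^{n+1}0^\omega)=1^n0^\omega$ for all $n$;
2. every solution of limit length $\lambda$ yields an immortal word of length $\lambda$;
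3. every immortal word $w$ yields a solution of length at most $|w|$.

Timed words can record computations in which the tape grows in the middle.

**Definition 14.** An *insertion machine* has a finite alphabet $A$, a subset of *head symbols*, and two *left-end symbols* $\vdash$ and $\triangleright$, of which only $\triangleright$ is a head symbol. It has finitely many rules $ab\to cd$ and $a\to cd$, with exactly one head symbol on each side. A rule $a\to cd$ writes $c$ on the old square and inserts a new square, holding $d$, immediately to its right.

A *configuration* is a finite or $\omega$-sequence of symbols with exactly one head symbol and exactly one left-end symbol, the latter in the first square. A *run* is an infinite sequence of configurations, each obtained from the preceding one by a rule. It is *recurrent* if its first configuration and infinitely many others begin with $\triangleright$. The *tape* of a run is the linear order of all squares that ever exist in it.

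These are nondeterministic Turing machines that can insert squares. The first configuration of a recurrent run is otherwise arbitrary.

**Lemma 15** (Runs). From an insertion machine one can compute anchored formulas $\chi$ and $\chi'$ such that:

1. every solution of $\chi$ yields a recurrent run;
2. every recurrent run that starts from a finite configuration and inserts only at the right end yields a solution of $\chi$ of length $\omega$;
3. every solution $d$ of $\chi'$ yields a recurrent run whose tape is well-ordered, of a type $\tau$ with $\omega\cdot\tau\le|d|$;
4. every recurrent run whose tape is well-ordered of type $\tau$ yields a solution of $\chi'$ of length $\omega\cdot\tau$.

Finally, a machine can lay out a linear order along its tape.

**Lemma 16** (Orders). From an order family one can compute an insertion machine such that:

1. the tape of every recurrent run contains a copy of some $<_\xi$;
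2. if some $<_\xi$ is a well-order of type $\alpha$, there is a recurrent run with a well-ordered tape. This tape has type exactly $\alpha$ when $\alpha\ge\omega^2$ is a limit.

**Proof of Theorem 10.** Let $\theta$ come from Lemma 13. By item 1 of that lemma, every formula of a $\theta$-fragment is equivalent to $\top$, to $\bot$, or to some $\theta^n(p)$. Over one proposition these formulas form a chain, so $\land$ and $\lor$ add nothing.

The formula $\theta^n(p)$ is characterized by the positive example $\{p\}^{n+1}\emptyset^\omega$ and the negative example $\{p\}^n\emptyset^\omega$. The formula $\top$ is characterized by $\emptyset^\omega$. An immortal word, copied to all propositions, characterizes $\bot$. If there is no immortal word, then $\theta^n(p)$ converges to $\bot$ and Lemma 4 applies. For both choices of $\mathcal W$ we obtain:

> $(*)$ The $\theta$-fragment admits finite characterizations over $\mathcal W$ iff $\mathcal W$ contains an immortal word.

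Given an order family, apply Lemma 16, take $\chi'$ from Lemma 15, and apply Lemma 13. An immortal word exists iff the family contains a well-order. This gives $\Sigma^1_2$-hardness.

Given a computable tree $T$, take a machine that works in rounds, shows $\triangleright$ exactly at the start of each round, and inserts only at the right end of its data. In a round, it checks that the tape up to the first end flag encodes a node of $T$, and halts if not. It then guesses a number and appends it to the node. A recurrent run exists iff $T$ has an infinite branch. In that case there is one as in Lemma 15(2). Using $\chi$, we get $\Sigma^1_1$-hardness over $\mathcal W^{=\omega}$.

For the upper bounds, let one real code the following data. For each formula of the fragment, it gives a finite list of labeled linear orders on subsets of $\mathbb N$, with the truth values of all LTL formulas at all their positions. Correctness of these values is an arithmetical condition. So is the statement that the lists are characterizations, because equivalence of formulas is decidable over both classes of words (see [6]).

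Having order type $\omega$ is arithmetical, and being a well-order is $\Pi^1_1$. Existence of a suitable real is therefore $\Sigma^1_1$ in the first case and $\Sigma^1_2$ in the second. ∎

**Proof of Theorem 11.** Every finite characterization of $\bot$ in a $\theta$-fragment contains a word whose projection to $p$ is immortal. All other formulas need only $\omega$-words. Solutions, and hence immortal words, are infinite. So the rank is the least length of an immortal word.

For item 1, take an order family in which every $<_\xi$ is the same computable well-order, of type $\alpha=\omega^2\cdot\gamma$. By the three lemmas, every immortal word has length at least $\omega\cdot\alpha$, and one has exactly this length.

For item 2, suppose that a fragment has a rank. The reals described in the preceding proof form a nonempty $\Pi^1_1$ set, which has a $\Delta^1_2$ member. Concatenating the examples coded by this member gives a $\Delta^1_2$ well-order. Its type bounds the rank.

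Conversely, let $R$ be a $\Delta^1_2$ well-order of $\mathbb N$. The singleton $\{R\}$ is $\Sigma^1_2$, so it is the projection of a $\Pi^1_1$ set $P$ of pairs $\xi=(y,z)$. Take the order family for $P$ from Fact 2. Above each $<_\xi$, append the order coded by $y$, adding no further elements once $y$ is seen not to code a linear order.

The new family contains a well-order. Every well-order in it has $y=R$, and so contains a copy of $R$. The resulting $\theta$-fragment therefore has a rank, which is at least the type of $R$. ∎

## 7 Conclusion

For the standard operators and at least four propositions, finite characterizability is now classified over $\omega$-words and over countable ordinal words, and finitely presentable examples are always enough. With defined connectives, the problem is as hard as its definition permits, and the required lengths are unbounded in $\delta^1_2$.

Two restrictions remain. Our argument for Until uses four propositions, and we have not classified smaller signatures. Also, our lower bounds do not cover negation-free bases containing $\land$ and $\lor$. Theorem 9 shows that such bases can require examples that are not finitely presentable. It would be interesting to know how large their ranks can be.

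## A Proofs for Section 4

### A.1 Negative cases

**Lemma 17.** $\mathrm{LTL}_U[\{e,p,q,s\}]$ admits finite characterizations over neither $\mathcal W^{\rm all}$ nor $\mathcal W^{=\omega}$.

*Proof.* Disjunctions to the left of $U$ can be eliminated by
$$(\alpha\lor\beta)\,U\,\gamma\ \equiv\ (\alpha\,U\,\beta)\,U\,(\alpha\,U\,\gamma).$$
The right side clearly implies the left. Conversely, let $t$ witness the left side, and let $t'\le t$ be least such that $\beta$ fails throughout $[t',t)$. Then $\alpha\,U\,\gamma$ holds at $t'$, and $\alpha\,U\,\beta$ holds at every earlier position.

Put $D=e\lor p\lor q$ and $\varphi=D\,U\,s$. Define
$$\alpha_0=D,\qquad \alpha_{n+1}=(\alpha_n\,U\,p)\,U\,q,$$
$$\beta_0=s,\qquad \beta_{n+1}=(e\lor p)\,U\,((e\lor q)\,U\,\beta_n),$$
and let $\psi_n=\alpha_{n+1}\,U\,\beta_n$. Both $\varphi$ and $\psi_n$ are expressible with $U$ alone. Since $\alpha_n$ implies $D$ and $\beta_n$ implies $\varphi$, each $\psi_n$ implies $\varphi$. Also, $\beta_n$ implies $\beta_{n+1}$.

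*Convergence.* Let $w\models\varphi$, and let $\lambda$ be the least position that satisfies some $\beta_m$. It is no later than the first $s$, so $D$ holds before it.

For every $i<\lambda$, both $p$ and $q$ occur in $[i,\lambda)$. Otherwise one of $e\lor q$ and $e\lor p$ would hold throughout this interval, and $i$ would satisfy $\beta_{m+1}$. By induction on $n$, every $\alpha_n$ therefore holds at every $i<\lambda$. Hence $w\models\psi_n$ for all $n\ge m$.

*Inequivalence.* The word $(\{e\}\{p\}\{e\}\{q\})^{n+1}\{s\}^\omega$ satisfies $\varphi$, and it has too many alternations to satisfy $\beta_n$. The formula $\alpha_0$ fails at position $4(n+1)$. If $\alpha_j$ fails at a position $4i>0$, then $\alpha_j\,U\,p$ fails at $4i-2$, so $\alpha_{j+1}$ fails at $4i-4$. Thus $\alpha_{n+1}$ fails at $0$, and so does $\psi_n$. Lemma 4 applies. ∎

**Lemma 18.** With one proposition, the following sets of operators do not admit finite characterizations over the indicated classes.

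1. $\neg$, one of $\land,\lor$, and one of $X,F,\hat F$: over both classes.
2. $\{X,\hat F,\lor\}$: over both classes.
3. $\{\hat F,\neg\}$: over $\mathcal W^{=\omega}$.
4. $\{X,\neg,\top\}$ and $\{X,\neg,\bot\}$: over $\mathcal W^{\rm all}$.
5. $\{X,\hat F,\neg\}$: over $\mathcal W^{\rm all}$.

*Proof.* We apply Lemma 4 in each case.

(1) Over $\mathcal W^{\rm all}$ this is in [1]. The following argument covers both classes. Any sequence of pairwise inconsistent formulas converges to $\bot$. With $X$, use "the first $p$ is at position $n$". With $F$, which is also definable from $\hat F$ here, use $A_n\land\neg A_{n+1}$, where $A_0=\top$ and $A_{n+1}=F(p\land F(\neg p\land A_n))$. All these formulas have models of length $\omega$.

(2) The formula $Xp\lor\dots\lor X^{n-1}p\lor X^n\hat Fp$ says that $p$ holds at some position other than $0$ and $n$. These formulas converge to $\hat Fp$.

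(3) Over $\omega$-words, $\hat F^np$ converges to $\neg\hat F\neg\hat Fp$.

(4) The formula $X^n\neg X\top$ defines the words of length $n+1$. These formulas converge to $\bot$.

(5) Let $\eta=\neg\hat F\neg\hat Fp$. In a word of limit length, $\eta$ has the same value at all positions. In any other word it holds exactly at the last position. Hence $\neg X\neg X^n\eta$ differs from $\eta$ exactly on the words of length $n+2$. ∎

### A.2 Proof of Theorem 6

Suppose that $\mathrm{LTL}_O[AP]$ admits finite characterizations. By Lemma 17, $U\notin O$. Recall that $\hat F=XF$ and $F\alpha\equiv\alpha\lor\hat F\alpha$.

If $\neg\in O$, Lemma 18(1,3) excludes $\land$, $\lor$, $\hat F$, and the combination of $X$ with $F$. This leaves sets 5 and 6. If $\neg\notin O$, there are four cases.

- With both $\land$ and $\lor$, Fact 3(3) excludes $F$ and $\hat F$, leaving set 1.
- With $\land$ only, it excludes $F$, leaving set 2.
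- With $\lor$ only, Lemma 18(2) leaves set 1 or set 3.
- With neither, $O$ lies in set 4.

We turn to the positive cases. Set 1 is Fact 3(2).

*Set 2.* Every formula is equivalent to a constant or to a constant-free formula. The constants are characterized by $\emptyset^\omega$ and $AP^\omega$. The word $AP^{d+1}\emptyset^\omega$ satisfies a constant-free formula iff its temporal depth is at most $d$. There are finitely many such formulas up to equivalence.

*Set 3.* Every formula is equivalent to $\top$ or to a disjunction that contains, for each $p$, possibly $p$ itself and at most one term $\hat F^np$ with $n\ge1$. The word $\emptyset^\omega$ detects $\top$, and $\{p\}\emptyset^\omega$ detects the disjunct $p$. The word $\emptyset\{p\}^\omega$ detects whether there is a term $\hat F^np$. If so, the words $\emptyset^i\{p\}\emptyset^\omega$ for $i\le n$ determine $n$.

*Sets 4 and 5.* Every formula is equivalent to a constant, $X^np$, $X^n\neg p$ or $X^nFp$. Constants are characterized as for set 2. Each other formula distinguishes $\emptyset^\omega$ from $\emptyset^n\{p\}\emptyset^\omega$, which no formula with a larger exponent does.

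*Set 6.* Since $FF\equiv F$ and $FGF\equiv GF$, and dually, there are only finitely many formulas up to equivalence. ∎

### A.3 Proof of Theorem 7

For necessity, again $U\notin O$. If $\neg\in O$, Lemma 18(1) excludes $\land$ and $\lor$. Then $O$ lies in set 4 if $X\notin O$, and in set 5 otherwise, by Lemma 18(4,5). Now let $\neg\notin O$, and suppose that $O$ lies in neither set 1 nor set 2. Then it contains $X$ and one of $F,\hat F$. Lemma 18(2) excludes $\lor$, so $O$ lies in set 3.

For sufficiency, sets 1 and 2 are covered by Fact 3.

*Set 5.* A formula with $n$ occurrences of $X$ and proposition $p$ distinguishes $\emptyset^\omega$ from $\emptyset^n\{p\}\emptyset^\omega$. Any competitor that does so also has $n$ occurrences of $X$. This leaves finitely many up to equivalence.

*Set 4.* Let $F_n\alpha$ say that $\alpha$ holds at least $n$ steps from now, and let $G_n$ be its dual. Thus $F_0=F$, $F_1=\hat F$ and $F_mF_n\equiv F_{m+n}$.

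Let $\mathcal T$ be the finite Boolean algebra generated by "there is a last position" and the formulas $GF\ell$ for literals $\ell$. Its members have the same value at all positions of a word. On words with a last position, they depend only on the last letter.

Let $\gamma$ range over literals and members of $\mathcal T$. Since $F_n\gamma$ holds on an initial segment of any word, $G_mF_n\gamma\equiv G_m(GF_n\gamma)$. Moreover $GF_n\gamma\in\mathcal T$: for $n>0$ it says that $GF\gamma$ holds and there is no last position. By induction and duality, every formula is therefore equivalent to some $\gamma$, $F_n\gamma$ or $G_n\gamma$.

Fix a target $\varphi$ and one $\gamma$. If $\gamma$ has no finite model, then $\gamma\in\mathcal T$ and all $F_n\gamma$ are equivalent. Otherwise there is a letter $a$ such that $\gamma$ holds throughout $a^k$ and $a^\omega a$, for all $k$. By the normal form, $\varphi$ has the same value on these two words when $k$ is large. Every $F_n\gamma$ with $n\ge k$ distinguishes them, and so is excluded. The formulas $G_n\gamma$ are dual. Finitely many competitors remain.

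*Set 3.* Formulas containing $\bot$ are equivalent to $\bot$, and all others hold in $AP^\omega$. This characterizes $\bot$.

Let $\varphi$ be $\bot$-free, with at most $d\ge1$ occurrences of $X$ and $\hat F$ on each branch of its syntax tree. The positive example $AP^{d+1}$ restricts the competitors to the class of formulas with these same properties. We apply Lemma 5 to this class.

*Step 1: annotation.* Replace each letter of a word by the factor of length $d+1$ starting there, truncated if the word ends. This gives a word over a finite alphabet $\Delta$. A word over $\Delta$ arises in this way iff successive letters overlap consistently and its last letter, if any, has length one. There is no constraint across a limit. We call a consistently overlapping finite or $\omega$-sequence a *path*.

Push $X$ through conjunctions, and use $X^jF\alpha\equiv\hat F^j\alpha$ for $j\ge1$ and $F\alpha\equiv\alpha\lor\hat F\alpha$. Each formula of the class becomes a formula built with $\hat F,\land,\lor$ from tests of the current $\Delta$-letter. If it is true, this is witnessed by boundedly many positions, including $0$. For annotated words with the same first letter, it follows that:

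- $w\preceq w'$ whenever every finite subword of $w$ is a subword of $w'$;
- for some $k\ge1$, the value of $\varphi$ depends only on the set of subwords of length at most $k$.

*Step 2: marking.* Given an annotated word $w$, mark each position at which a new subword of length at most $k$ is first completed. The number of marks is bounded in terms of $k$ and $\Delta$, and position $0$ is marked. Call the maximal unmarked intervals *stretches*.

The set of short subwords seen before a stretch is closed under appending any letter of that stretch, up to length $k$. So replacing each stretch by any sequence of its own letters does not change the set of short subwords. We now choose a lower and an upper replacement for each stretch.

*Step 3: replacements.* By erasing loops, a finite path factors as $a_1y_1\cdots a_ry_r$, where the $a_j$ are distinct and each $y_j$ is empty or ends in $a_j$. Its lower replacement is $a_1\cdots a_r$. Its upper replacement has $v_j^\omega a_j$ in place of each nonempty $y_j$. Here $a_jv_j$ is a finite path ending in $a_j$, and $v_j$ uses exactly the letters of $y_j$. We fix one such $v_j$ for each possible letter and set of letters.

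An $\omega$-path consists of a finite path ending in a recurring letter $a$, followed only by recurring letters. Treat the finite part as above. In both replacements, follow it by $v^\omega$, where $v$ is the fixed loop at $a$ through the recurring letters.

A stretch is either a finite path, or an $\omega$-path followed by a possibly empty sequence of further $\omega$-paths and a possibly empty finite path. Treat its first and last parts as above. In the lower replacement, delete the further $\omega$-paths. In the upper replacement, if there are any, substitute $(z_1\cdots z_t)^\omega$ for them, where $z_1,\dots,z_t$ are their distinct upper replacements.

The resulting words $w^-$ and $w^+$ are annotations, since all adjacent letters still overlap consistently and any last letter is preserved. They have the same first letter and the same short subwords as $w$. Every finite subword of $w^-$ occurs in $w$, and every finite subword of $w$ occurs in $w^+$. Finally, they are finitely presentable and range over a finite set. Lemma 5 applies. ∎

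## B Proofs for Section 5

**Proof of Theorem 9.** Call a formula *local* if it does not contain $I$. A formula $\tau=I(\alpha)$ has the same value at all positions. By monotonicity, $C[\tau]\equiv C[\bot]\lor(\tau\land C[\top])$ for every context $C$ of the fragment. Hence every formula is an $\land,\lor$-combination of local formulas $\alpha$ and formulas $I(\alpha)$ with $\alpha$ local.

Write the target in this form, and let $d$ exceed the depth of its local formulas. We apply Lemma 5. Local formulas are preserved when letters are enlarged or the word is extended.

If $|w|\le d$, put $w^-=w^+=w$. Otherwise let $u$ be the prefix of $w$ of length $d$. If $w$ has a last position, put $w^-=u$ and $w^+=u\,AP^\omega AP$. All formulas $I(\alpha)$ fail in these three words, so the requirements hold.

Now let $w$ have limit length, and let $S=\{s_1,\dots,s_t\}$ be the set of its factors of length $d$ that occur cofinally. Call an $\omega$-word *allowed* if all its factors of length $d$ lie in $S$. Choose allowed words $z_0,z_1,\dots$, depending only on $S$, such that every finite prefix of an allowed word begins infinitely many $z_i$. Put
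$$w^-=u\,\emptyset^\omega(s_1\emptyset^\omega\cdots s_t\emptyset^\omega)^\omega,\qquad w^+=u\,AP^\omega z_0z_1z_2\cdots.$$

Local formulas at position $0$ pass from $w^-$ to $w$ to $w^+$. A local formula that holds cofinally in $w^-$ holds somewhere in some $s_j\emptyset^\omega$. By monotonicity it then holds cofinally in $w$.

From every sufficiently late position of $w$, the next $\omega$ letters form an allowed word. So a local formula that holds cofinally in $w$ does so in $w^+$. Thus $w^-\preceq w\preceq w^+$.

For local $\alpha$ of depth below $d$, each of the three words satisfies $I(\alpha)$ iff some $s_j$ satisfies $\alpha$. They also share the prefix $u$. So the target has the same value on all three. There are finitely many pairs $(u,S)$, which proves the first claim.

For the second claim, let $\varphi=I(p\land q)$. For $y\in\{p,q\}^n$ put
$$\psi_y=\varphi\lor I\Big(\bigwedge_{i<n}X^iy_i\Big).$$
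The word $(\{y_0\}\cdots\{y_{n-1}\})^\omega$ separates $\psi_y$ from $\varphi$. Any word that separates them has a factor whose restriction to $\{p,q\}$ is exactly $\{y_0\}\cdots\{y_{n-1}\}$.

A finitely presentable word has finitely many distinct suffixes, by induction on its presentation. So its number of factors of length $n$ is bounded independently of $n$. For large $n$, finitely many such words cannot exclude all $2^n$ formulas $\psi_y$. ∎

## C Proofs for Section 6

### C.1 Proof of Lemma 13

**The connective.** Define
$$\mathit{gap}=\neg x\land X\neg x,\qquad \mathit{end}=x\land X\,\mathit{gap},\qquad \mathit{proper}=\neg\mathit{gap}\;U\;\mathit{end}.$$
Thus $\mathit{proper}$ holds at $i$ iff there is an occurrence of $00$ at or after $i$, and the first one starts at $j+1$ for some $j\ge i$. A position carrying $1$ satisfies $\mathit{proper}$ iff it satisfies $\mathit{end}$ or $X\,\mathit{proper}$, and these two cases exclude each other.

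Choose distinct bit words $u_a$, for $a\in A$, of a common length $K$. Each should begin and end with $1$ and contain no $00$. A position is a *cell with label $a$* if $00u_a$ starts there. It is marked $\mathit{now}$ if $00u_a00$ starts there, and $\mathit{next}$ if $00u_a100$ starts there. These conditions are LTL-definable. Let $\mathit{cell}$ define the set of all cells.

Let $\chi^c$ be the relativization of $\chi$ to cells. It replaces the propositions by the conditions just given, commutes with Boolean connectives, and has
$$(X\alpha)^c=X\big(\neg\mathit{cell}\;U\,(\mathit{cell}\land\alpha^c)\big),\qquad (\alpha\,U\,\beta)^c=(\mathit{cell}\to\alpha^c)\;U\,(\mathit{cell}\land\beta^c).$$
Put
$$\mathit{ok}=G(x\to\mathit{proper})\ \land\ G\big(\mathit{cell}\to X^{K+2}(x\;U\,\mathit{gap})\big)\ \land\ \big(\neg\mathit{cell}\;U\,(\mathit{cell}\land\chi^c)\big),$$
$$\theta(x)=x\land X(\mathit{proper}\lor\mathit{ok}).$$

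Clearly $\theta(x)$ implies $x$. A word of ones has no gaps and no cells, so $\theta(\top)\equiv\bot$. The word $1^{n+1}0^\omega$ has no cells, so $\theta$ erases exactly its last $1$. This proves item 1.

**One step.** Let $z\models\mathit{ok}$. By the first conjunct, $\theta$ erases only ends. Since $\chi$ is anchored, no position after the first cell satisfies $\mathit{ok}$. So after the first cell, $\theta$ erases all ends.

No new cell appears. Indeed, suppose that $00u_a$ occurs in $\theta(z)$. Each $0$ in this occurrence has a $1$ within the next two positions, so it was not an end in $z$. The occurrence was therefore already present in $z$.

By the second conjunct, each cell of $z$ begins a factor $00u_a1^\gamma00$ for some ordinal $\gamma$, which we call its *counter*. By the first conjunct, $\gamma$ is zero or a successor. If $\gamma=\delta+1$, the cell has the same label and counter $\delta$ in $\theta(z)$. If $\gamma=0$, the last bit of $u_a$ is erased and the cell disappears.

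**Item 2.** Given a solution, replace each letter $(a,t)$ by the block $00u_a1^t00$, and call the result $z$. We claim that each $\theta^n(z)$ satisfies $\mathit{ok}$, and that its cells are those of time $t\ge n$, with counters $t-n$.

This follows by induction from the one-step analysis. In each block only final ones are erased, so the first two conjuncts of $\mathit{ok}$ persist. The third holds because the cells spell stage $n$.

Since $\theta$ commutes with taking suffixes, the first bit of $1z$ is never erased. The blocks are finite and nonempty, so $|1z|=\lambda$ when the solution has limit length $\lambda$.

**Item 3.** Let $w$ be immortal. Let $g_n$ be the first position of $\theta^n(w)$ that satisfies $\mathit{gap}$, or $|w|$ if there is none. Zeros persist, so these ordinals do not increase. They are eventually equal to some $g>0$.

Suppose first that $g=j+1<|w|$. For all large $n$, position $j$ carries $1$ and $\mathit{proper}$ fails at $j+1$. Since $j$ is not erased, $\mathit{ok}$ holds at $j+1$.

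Otherwise, $\mathit{proper}$ fails at position $1$ for all large $n$. Since position $0$ is not erased, $\mathit{ok}$ holds at position $1$.

In both cases, some suffix $z$ of some iterate of $w$ satisfies $\theta^n(z)\models\mathit{ok}$ for every $n$. All counters in $z$ are finite, since an infinite counter would reach a limit ordinal after finitely many steps.

Take the cells of $z$, with their counters as times. By the one-step analysis, stage $n$ of this timed word is spelled by the cells of $\theta^n(z)$. So it is a solution, of length at most $|w|$. ∎

### C.2 Proof of Lemma 15

In a stage, the *children* of a now-cell are the next-cells between it and the following now-cell. If there is no following now-cell, they are all the later next-cells. Let $\chi$ express the following conditions.

- **(C1)** The first cell is a now-cell with a left-end symbol, and no other now-cell has such a symbol. Exactly one now-cell has a head symbol.
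- **(C2)** Either a now-cell labeled $a$ has exactly two children, labeled $c,d$, for a rule $a\to cd$; or two consecutive now-cells labeled $a,b$ have one child each, labeled $c$ and $d$, for a rule $ab\to cd$. Every other now-cell has exactly one child, with the same label as itself.
- **(C3)** Some cell is labeled $\triangleright$.

Let $\chi'$ express these conditions together with:

- **(C4)** Every now-cell is immediately followed by a next-cell.

All four are LTL-definable. For (C2), relativize to the now- and next-cells. There, both copying a label and applying a rule are patterns of bounded length. The condition says that now-cells copy until one rule pattern occurs, and always copy after it. Both formulas are anchored by (C1).

**Item 1.** Take a solution. By (C3), there are cells labeled $\triangleright$ of arbitrarily large time. Let $n_0$ be one such time. For $n\ge n_0$, let $C_n$ consist of the first $\omega$ cells of time $n$, or of all of them if there are finitely many.

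By (C1) and (C2), $C_{n+1}$ consists exactly of the children of the cells of $C_n$. At time $n_0$, the unique head symbol is in the first cell. If the head lies in $C_n$, then the rule in (C2) is applied within $C_n$, so the next head lies in $C_{n+1}$. The labels of $C_{n_0},C_{n_0+1},\dots$ therefore form a recurrent run.

**Item 2.** Create a cell $(j,n)$, of time $n$, for the $j$-th square of the $n$-th configuration, and label it by the symbol there. Order the cells by $j+n$, and break ties by increasing $j$. This order has type $\omega$.

Stage $n$ begins with $(0,n)$. We have $(j,n)<(j,n+1)<(j+1,n)$ whenever these cells exist. A square appended at the right end gives a second child of the last now-cell. Hence (C1) and (C2) hold, and recurrence gives (C3).

**Item 3.** Take the run from item 1. For a square $s$, let $s_n$ be its cell at time $n$, from its creation onward. Then $s_{n+1}$ is the first child of $s_n$. By (C4), no cell of time at least $n$ lies strictly between them.

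Let $s$ be to the left of $s'$ on the tape. We claim that every cell $s_l$ precedes every cell $s'_m$. Choose $n\ge l,m$, so that $s_l\le s_n<s'_n$. If $s'_m<s_n$, then $s_n$ lies strictly between $s'_k$ and $s'_{k+1}$ for some $k<n$. This is impossible, which proves the claim.

So the squares correspond to $\omega$-sequences of cells that lie one after another, in tape order. Since the cells are well-ordered, so is the tape. If its type is $\tau$, the solution has length at least $\omega\cdot\tau$.

**Item 4.** Replace each square, created at time $b$, by the $\omega$-sequence of its contents at times $b,b+1,\dots$, carrying these times. The result has length $\omega\cdot\tau$.

In stage $n$, the now-cells spell the $n$-th configuration, and the first cell belongs to the leftmost square. Each now-cell is immediately followed by the next-cell of the same square. The only other possible next-cell belongs to a square inserted at this step. It is the second child of its left neighbour. Thus (C1), (C2) and (C4) hold, and recurrence gives (C3). ∎

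### C.3 Proof of Lemma 16

The machine works in rounds and shows $\triangleright$ exactly at the start of each round. Its tape is meant to consist of a work zone followed by a list, with an end flag on the last square. The work zone holds a binary string $\sigma$ and scratch space, on separate tracks. The list is
$$\#\,\mathrm{bin}(i_1)\ \#\,\mathrm{bin}(i_2)\ \cdots\ \#\,\mathrm{bin}(i_m),$$
where $i_1<_\sigma\dots<_\sigma i_m$ are all the elements of $<_\sigma$. In a round, the machine proceeds as follows.

1. It scans to the first end flag and ignores everything beyond it.
2. It clears the scratch track and checks that the tape has the form above. If not, it halts.
3. It guesses a bit and appends it to $\sigma$.
4. For each new element of $<_\sigma$, it inserts an entry at the correct place in the list, on new squares. It updates the end flag if necessary.
5. It returns to the left end.

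Old entries are never moved. Further work space is inserted only at the right end of the work zone. All this is an ordinary Turing computation apart from the insertions, and the machine is obtained effectively from the order family.

In a recurrent run every round terminates. So the check succeeds in every round, whatever the first configuration was. The strings $\sigma$ converge to some $\xi$, and the squares holding the symbols $\#$ of the list are ordered as $<_\xi$. This proves item 1.

For item 2, start from the finite configuration for the empty string and guess the bits of $\xi$. The tape consists of a work zone of type $\omega$, followed by $\alpha$ many finite nonempty entries. It is therefore well-ordered. If $\alpha\ge\omega^2$ is a limit, its type is $\omega+\alpha=\alpha$. ∎
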